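# Staged Orbital Branching: Nearly Isomorph-Free Trees in Quasipolynomial Time per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital branching with the global symmetry group can retain exponentially many equivalent solutions. Isomorphism pruning retains only one, but its test is coNP-complete in general. We describe *staged orbital branching*, which applies to every permutation group on $n$ binary variables. For fixed $\varepsilon>0$, its tree retains exactly one solution from each orbit. Among the sets of variables fixed to one anywhere in the tree, at most $n^\varepsilon$ are equivalent to any given set. Each node is processed in quasipolynomial time from data handed down by its parent, with no record of other branches. The price is a restriction on the choice of branching variable. The results are worst-case bounds, and no implementation is reported.

**Key words.** Integer programming – symmetry – branch-and-bound – permutation groups

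## 1. Introduction

We study branch-and-bound for 0-1 programs with a large symmetry group. The standard examples are the packing and covering problems

$$\max\{e^Tx \mid Ax\le e,\ x\in\{0,1\}^n\}, \tag{PIP}$$

$$\min\{e^Tx \mid Ax\ge e,\ x\in\{0,1\}^n\}, \tag{CIP}$$

with $A$ a 0-1 matrix and $e$ the all-ones vector, although our method does not depend on this form. A *symmetry* is a permutation of $I^n=\{1,\dots,n\}$ that preserves feasibility and objective value. We identify a 0-1 vector with its set of ones and fix a group $\Gamma$ of symmetries. Two sets are *equivalent* if a member of $\Gamma$ maps one to the other.

Orbital branching, due to Ostrowski, Linderoth, Rossi and Smriglio [20], selects an orbit $O$ of variables and an index $h\in O$, and branches on $x_h=1\ \vee\ \sum_{i\in O}x_i=0$. Their Theorems 1 and 3 justify this dichotomy and an accompanying fixing rule. Their Theorem 2 shows that no symmetry of the first common ancestor of two incomparable subproblems maps a solution of one into the other. It does not limit the number of solutions in the tree that are equivalent under $\Gamma$. For the global variant of their method, this number can be $2^{n/3}$ however the orbits are selected (Section 4.2).

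Isomorphism pruning [15,16] reduces the number to one. Ostrowski [19] extended it to arbitrary branching rules, and van Doornmalen and Hojny [8] placed it in a framework covering many other methods. Its lexicographic test is coNP-complete [4,8]. Efficient complete methods are known for special groups, such as column permutations [12], and, with a suitable variable order, groups with bounded composition factors [4]. These do not include the symmetries of graphs or of matrices with interchangeable rows and columns.

Babai's canonical forms [3] take quasipolynomial time, that is, time $2^{(\log n)^{O(1)}}$. Anders, Brenner and Rattan [1] use them to obtain complete symmetry-breaking circuits for all groups, but their guarantee concerns only full assignments. One can also store the canonical form of every node visited, which needs a table as large as the tree. McKay's canonical augmentation [18] needs no table. In its generic forms for subsets and for partial assignments [11], however, the children of a node overlap instead of dividing it by a dichotomy. For graphs, hereditary canonical labelings allow pruning one vertex at a time [14].

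Our main result, Theorem 3, holds for every permutation group $\Gamma$ and every fixed $0<\varepsilon\le1$. It gives a tree of ordinary 0-1 dichotomies with three properties.

1. Exactly one solution from each orbit of $\Gamma$ is retained.
2. At most $n^\varepsilon$ of the sets of variables fixed to one in the tree are equivalent to any given set.
3. Each node takes quasipolynomial time and uses only polynomial-size data from its parent.

The first property extends the separation in [20, Theorem 2], for retained solutions, to the whole group $\Gamma$. The second controls the interior of the tree, so it remains meaningful under pruning by bound. The time in the third is of the same kind as the best known bounds for the stabilizer computations of orbital branching itself. We know of no earlier branching method with all three properties. Unlike orbital branching, the method restricts the choice of variable, and it does not use symmetry that first appears below its starting node.

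Several ingredients are borrowed. The recursion on orbits and blocks follows Babai and Luks [4]. We use the homomorphism principle [13], subgroup ladders [21], and augmentation by a vertex of extreme degree, which is familiar from graph generation [9,18]. The contribution here is to make these devices work one variable at a time for an arbitrary group, and to bound the duplication that remains.

Section 2 collects notation and the results we cite. Section 3 constructs the tree. Section 4 gives fixing rules and comparisons, Section 5 treats the work at a node, and Section 6 concludes.

## 2. Preliminaries

Let $\Gamma$ be a permutation group on $W\subseteq I^n$, where $n\ge2$. We write $\mathrm{stab}(S,\Gamma)$ for the subgroup mapping $S$ to itself. The *trace* of $S$ on $P$ is $S\cap P$. The symmetric and alternating groups on $V$ are $\mathrm{Sym}(V)$ and $\mathrm{Alt}(V)$. For $Z\subseteq V$, the members of $\mathrm{Alt}(Z)$ fix $V\setminus Z$ pointwise. Groups are given by generators.

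A node $b=(F_1^b,F_0^b)$ lists the variables fixed to one and to zero. A *branching tree* on $W$ has root $(\emptyset,\emptyset)$, and the children of $b$ are among

$$(F_1^b\cup\{h\},F_0^b)\quad\text{and}\quad(F_1^b,F_0^b\cup\{h\})$$

for a single free index $h\in W$. A node with one child represents a variable fixing. A node is *terminal* if all of $W$ is fixed. A set $S$ *occurs* if $S=F_1^b$ for some node $b$, and it is *terminal* if $b$ can be taken terminal. The terminal sets are the 0-1 vectors that the tree retains.

The tree is **$\mu$-reduced** for $\Gamma$ if every orbit of $\Gamma$ on the subsets of $W$ contains exactly one terminal set and at most $\mu$ sets that occur.

We build trees in *stages*. A stage is a branching tree on a subset of the free variables, attached at a node. The next stages are attached at the nodes where this subset is completely fixed. Such a node *ends* one stage and *begins* the next, and it belongs to both. Deleting a node also deletes its descendants.

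Orbits, block systems, group orders, point stabilizers, kernels and preimages can be computed in polynomial time [22]. We need four further results, some of which rest on the classification of finite simple groups.

**(F1)** (Babai [2,3]; see also [10].) Given $\Gamma$ and $X,Y\subseteq W$, one can compute the following in quasipolynomial time: the group $\mathrm{stab}(X,\Gamma)$; an element mapping $X$ to $Y$, if one exists; and a set $\mathrm{can}_\Gamma(X)$ in the orbit of $X$ that, for fixed generators, depends only on this orbit. We compare such sets lexicographically.

**(F2)** (Maróti [17, Theorem 1.1], refining Cameron [6].) A primitive group of degree $m$ has order less than $m^{1+\log_2m}$, or is one of four Mathieu groups, or lies between $\mathrm{Alt}(V)^r$ and $\mathrm{Sym}(V)\wr \mathrm{Sym}(r)$ acting on $r$-tuples of $s$-subsets of a set $V$. In the last case $m=\binom{|V|}{s}^r$. If also $|V|\ge72\log_2^3m$, the action on the $r$ copies of $V$ can be constructed in polynomial time [5].

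**(F3)** (Jordan–Liebeck; see [7, Theorems 5.2A and 5.2B].) Let $k=|V|\ge10$ and $1\le\rho\le k/4$. If $H$ has index less than $\binom k\rho$ in $\mathrm{Alt}(V)$ or $\mathrm{Sym}(V)$, then $H$ stabilizes a set $T$ with $|T|<\rho$ and contains $\mathrm{Alt}(V\setminus T)$.

A homomorphism $\varphi:\Gamma\to\mathrm{Sym}(V)$ is a *giant representation* if its image contains $\mathrm{Alt}(V)$. An index $h\in W$ is *affected* if $\varphi(\mathrm{stab}(\{h\},\Gamma))$ does not contain $\mathrm{Alt}(V)$.

**(F4)** (Babai [2, Theorem 1.3.1(a)].) If $|V|>\max\{8,2+\log_2|W|\}$, a giant representation remains giant on the pointwise stabilizer of the unaffected indices.

Fix $0<\varepsilon\le1$. Throughout the recursion we use the parameters

$$L=\lceil\log_2n\rceil,\qquad K=\lceil L(72L^2)^{1/\varepsilon}\rceil,\qquad Q=K^{2KL}. \tag{1}$$

Thus $K\ge72L^3$, and $Q$ is quasipolynomial in $n$.

## 3. Staged Orbital Branching

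The method has two recursive steps. The *partition step* applies when $\Gamma$ permutes the parts of some partition in few ways, and it puts the fullest parts first. The *ladder step* applies when a large alternating group is present. It treats the variables as edges of a hypergraph and puts a vertex of least degree last.

### 3.1. The Partition Step

A partition of $W$ into at least two parts is *admissible* if $\Gamma$ permutes the parts and induces at most $Q$ permutations of them.

Each stage fixes one part. Start with $P_0=S_0=\emptyset$. At a node where the variables in $P_{i-1}=B_1\cup\dots\cup B_{i-1}$ are fixed and the set of ones is $S_{i-1}$, select any remaining part $B_i$. Put

$$\Gamma_i=\mathrm{stab}(S_{i-1},\Gamma)\cap\mathrm{stab}(B_i,\Gamma).$$

Stage $i$ is a reduced tree for the group induced by $\Gamma_i$ on $B_i$. All these data depend on the path from the root. For $X\subseteq W$, define the key

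$$\kappa_i(X)=\big(|X\cap B_i|,\ \mathrm{can}_{\Gamma_i}(X\cap B_i)\big),$$

and order keys lexicographically. We say that $Y$ *beats* $X$ at stage $i$ if both have trace $S_{i-1}$ on $P_{i-1}$ and $\kappa_i(Y)>\kappa_i(X)$. A node $b$ of stage $j$ is deleted unless it passes the following test.

**(P)** No set equivalent to $F_1^b$ beats $F_1^b$ at a stage $i\le j$ of the path to $b$.

**Theorem 1.** *If every stage of a partition step is $\mu$-reduced for its group, then the resulting tree is $\mu$-reduced for $\Gamma$.*

*Proof.* The key $\kappa_i$ is constant on orbits of $\Gamma_i$, and it does not decrease when elements are added to a set. Also,

$$\text{if } Y\supseteq S_{i-1}\text{ and } Y\text{ beats }S_{i-1}\text{ at no stage }l<i,\text{ then }Y\cap P_{i-1}=S_{i-1}. \tag{2}$$

Otherwise $Y$ would have more elements than $S_{i-1}$ in the first part on which they differ.

*Every orbit contains a terminal set.* Fix an orbit $\mathcal O$. In the tree before deletion, we choose sets $S_i$ ending stage $i$ with two properties: some member of $\mathcal O$ has trace $S_i$ on $P_i$, and no member beats $S_i$ at a stage $l\le i$.

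Given $S_{i-1}$, take $Y\in\mathcal O$ with trace $S_{i-1}$ and largest $\kappa_i$. Choose $\pi\in\Gamma_i$ so that $\pi(Y\cap B_i)$ is terminal in stage $i$, and put $S_i=S_{i-1}\cup\pi(Y\cap B_i)$. By (2), $\pi(Y)$ has trace $S_i$ on $P_i$. Since $\kappa_i(S_i)=\kappa_i(Y)$, both properties hold. The last stage yields a set $S\in\mathcal O$ that no member of $\mathcal O$ beats.

We show that every node on the path to $S$ passes (P). Such a node in stage $j$ has set of ones $F=S_{j-1}\cup X$, with $X\subseteq S\cap B_j$. Suppose that $\pi\in\Gamma$ and $\pi(F)$ beats $F$ at stage $i\le j$. As $\pi(S)\supseteq\pi(F)\supseteq S_{i-1}$, statement (2) gives $\pi(S)\cap P_{i-1}=S_{i-1}$. Since $\pi(S)$ does not beat $S$,

$$\kappa_i(S)\ge\kappa_i(\pi(S))\ge\kappa_i(\pi(F))>\kappa_i(F).$$

Hence $i=j$, and there is an index $h\in(S\cap B_j)\setminus X$.

The index $\pi(h)$ lies in $\pi(S)\setminus\pi(F)$, and these two sets have the same trace on $P_{j-1}$. So $\pi(h)\notin P_{j-1}$, and the whole part $\pi(B_j)$ is disjoint from $P_{j-1}$. It follows that $S_{j-1}=\pi(F)\cap P_{j-1}\subseteq\pi(S_{j-1})$, so $\pi$ stabilizes $S_{j-1}$. If $\pi(B_j)=B_j$, then $\pi\in\Gamma_j$. If not, then $\pi(F)\cap B_j=\emptyset$. In both cases $\kappa_j(\pi(F))\le\kappa_j(F)$, a contradiction.

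*The upper bounds.* The empty set is an orbit by itself. Let $F$ and $F'$ be equivalent nonempty sets that occur, first appearing in stages $j$ and $j'$ of their respective paths.

Suppose that the paths enter the same stage $i\le\min\{j,j'\}$, as they do for $i=1$. By (P), neither set beats the other there, so their traces on $B_i$ are equivalent under $\Gamma_i$. In particular $|F\setminus P_i|=|F'\setminus P_i|$, so $i=j$ if and only if $i=j'$. If $i<j$, both traces are terminal in stage $i$. They are therefore equal, and the paths enter the same stage $i+1$.

By induction, $j=j'$, the sets agree outside $B_j$, and their traces on $B_j$ are $\Gamma_j$-equivalent sets occurring in one stage. For a given $F$, this leaves at most $\mu$ possibilities for $F'$. If both sets are terminal, so are these traces, and $F=F'$. □

### 3.2. The Ladder Step

An *admissible representation* consists of a subgroup $\Lambda\le\Gamma$ of index at most $L$ and a giant representation $\varphi:\Lambda\to\mathrm{Sym}(V)$ that affects every $h\in W$, where $V=\{1,\dots,k\}$ and $k\ge K$. We call the members of $V$ *labels*, and let $\Lambda$ act on them through $\varphi$.

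**Lemma 1.** *Each $h\in W$ has a support $T(h)\subseteq V$, with $1\le|T(h)|\le L$, such that the stabilizer of $h$ in $\Lambda$ induces all of $\mathrm{Alt}(V\setminus T(h))$. For $\pi\in\Lambda$ we have $T(\pi(h))=\pi(T(h))$. Each label lies in $T(h)$ for at least one and at most $L|W|/k$ indices $h$.*

*Proof.* The image of the stabilizer has index at most $|W|\le2^L<\binom k{L+1}$ in $\varphi(\Lambda)$. Fact (F3) with $\rho=L+1$ supplies $T(h)$, which is nonempty because $h$ is affected. Its complement is the only orbit of this image with more than $k/2$ labels, which gives $T(\pi(h))=\pi(T(h))$. Since $\Lambda$ is transitive on $V$, each label lies in $T(h)$ for exactly $\sum_{h'}|T(h')|/k$ indices $h$. □

Write $T(F)=\bigcup_{h\in F}T(h)$. For $0\le j\le k$, put

$$P_j=\{h\in W\mid T(h)\subseteq\{1,\dots,j\}\},\qquad H_j=\{\pi\in\Lambda\mid\pi\text{ fixes every label }u>j\}.$$

Then $P_0=\emptyset$, $P_k=W$ and $H_k=\Lambda$. For $j\ge1$, let $R_j=P_j\setminus P_{j-1}$. Every $h\in R_j$ has $j\in T(h)$, so

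$$|R_j|\le L|W|/k. \tag{3}$$

The group $H_j$ preserves $P_j$. Its subgroup $H_{j-1}$ is the stabilizer of label $j$, and it preserves both $P_{j-1}$ and $R_j$. Let $D_j$ be the orbit of label $j$ under $H_j$. For $j\ge3$ we have $D_j=\{1,\dots,j\}$.

Stage $j$ fixes the variables in $R_j$. At a node where $P_{j-1}$ is fixed with set of ones $S_{j-1}$, it is a reduced tree for the group induced on $R_j$ by $\mathrm{stab}(S_{j-1},H_{j-1})$.

For $S\subseteq P_j$, the *degree* of a label $u$ is $d_S(u)=|\{h\in S\mid u\in T(h)\}|$. Let $U_j(S)$ be the set of labels of least degree within $D_j$. For each $u\in D_j$, choose $\sigma_u\in H_j$ with $\sigma_u(u)=j$.

If $\pi\in H_j$, then $j\in U_j(\pi(S))$ exactly when $\pi\in H_{j-1}\sigma_u$ for some $u\in U_j(S)$. Thus the sets $S'$ in the $H_j$-orbit of $S$ with $j\in U_j(S')$ form at most $|U_j(S)|$ orbits of $H_{j-1}$. Among these orbits, take the one with largest canonical form under $H_{j-1}$, and call its members *$j$-preferred*. Every $H_j$-orbit of subsets of $P_j$ contains exactly one $H_{j-1}$-orbit of $j$-preferred sets.

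A node of stage $j$ with set of ones $F$ is deleted unless it passes three tests.

**(L1)** Either $F$ is $j$-preferred, or $j\in U_j(F)$ and $|U_j(F)|\le L$.

**(L2)** If the node ends stage $j$, then $F$ is $j$-preferred.

**(L3)** If the node ends stage $k$, then $\mathrm{can}_\Lambda(F)\ge\mathrm{can}_\Lambda(\pi(F))$ for all $\pi\in\Gamma$.

Tests (L1) and (L2) use only $H_j$, which may have exponentially large index in $\Lambda$. The next lemma shows that this costs only a constant factor.

**Lemma 2.** *The subsets of $P_j$ that lie in one orbit of $\Lambda$ form at most $24$ orbits of $H_j$.*

*Proof.* Fix a set $F$ in the orbit, and put $Z=V\setminus T(F)$. We first show that, if $|Z|\ge5$, the pointwise stabilizer of $F$ in $\Lambda$ induces all of $\mathrm{Alt}(Z)$.

Let $M=\varphi^{-1}(\mathrm{Alt}(Z))$. For $h\in F$, let $W_h$ be the set of indices with support $T(h)$. The subgroup of $\Lambda$ fixing each label of $T(h)$ has a giant representation on $V\setminus T(h)$. By Lemma 1, this representation affects no index of $W_h$. Since $k-L>\max\{8,2+L\}$, fact (F4) shows that every member of $\mathrm{Alt}(V\setminus T(h))$ is induced by an element fixing $W_h$ pointwise. Hence the pointwise stabilizer $N_h$ of $W_h$ in $M$ maps onto $\mathrm{Alt}(Z)$. It is normal in $M$, because $M$ preserves $W_h$.

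If two normal subgroups $N,N'$ of $M$ map onto $\mathrm{Alt}(Z)$, then so does $[N,N']\le N\cap N'$, since $\mathrm{Alt}(Z)$ equals its commutator subgroup. By induction, $M\cap\bigcap_{h\in F}N_h$ maps onto $\mathrm{Alt}(Z)$, as claimed.

Now let $\pi\in\Lambda$ satisfy $\pi(F)\subseteq P_j$. Then $\pi^{-1}$ restricts to an injection $\iota_\pi:\{j+1,\dots,k\}\to Z$. If $\iota_\pi=\iota_{\pi'}$, then $\pi'\pi^{-1}\in H_j$, so $\iota_\pi$ determines the $H_j$-orbit of $\pi(F)$. If $|Z|\le4$, there are at most $24$ injections. If $|Z|\ge5$, replacing $\pi$ by $\pi\nu$, with $\nu$ fixing $F$, lets us compose $\iota_\pi$ with any member of $\mathrm{Alt}(Z)$ without changing $\pi(F)$. This group has at most two orbits on the injections. □

**Theorem 2.** *If every stage of a ladder step is $\mu$-reduced for its group, then the resulting tree is $72L^2\mu$-reduced for $\Gamma$.*

*Proof.* Call a set ending stage $j$ a *survivor* if its path passes (L1) and (L2) for stages $1,\dots,j$. We claim that each $H_j$-orbit of subsets of $P_j$ contains exactly one survivor. For $j=0$, the survivor is $\emptyset$.

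Assume the claim for $j-1$. Consider the sets $S_{j-1}\cup X$, where $S_{j-1}$ is a survivor and $X$ is terminal in the stage attached to it. These meet each $H_{j-1}$-orbit of subsets of $P_j$ exactly once. Indeed, the orbit determines $S_{j-1}$, and it then determines $X$ up to $\mathrm{stab}(S_{j-1},H_{j-1})$. So each $H_j$-orbit contains exactly one such set $S$ that passes (L2).

We must check (L1) on the path to $S$ within stage $j$. Nodes with set of ones $S$ pass it. Otherwise the set of ones $F$ satisfies $S_{j-1}\subseteq F\subsetneq S$. Put $\delta=|S\setminus F|$. Every index in $S\setminus F$ has label $j$ in its support. Hence, for all $u\in D_j$,

$$d_F(u)\ \ge\ d_S(u)-\delta\ \ge\ d_S(j)-\delta\ =\ d_F(j).$$

Equality throughout requires $u\in T(h)$ for every $h\in S\setminus F$. Therefore $j\in U_j(F)\subseteq T(h)$ for any such $h$, and (L1) holds. This proves the claim.

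For $j=k$, there is one survivor in each $\Lambda$-orbit. Test (L3) leaves exactly one in each $\Gamma$-orbit.

It remains to count the occurring members of a $\Gamma$-orbit of nonempty sets. Such a member $F$ first appears in stage $j=\max T(F)$, where it passes (L1). We subdivide the orbit successively.

- The $\Gamma$-orbit consists of at most $L$ orbits of $\Lambda$.
- Within one $\Lambda$-orbit, $j$ takes at most three values. For if $j\ge3$, then $j\in U_j(F)$ and $d_F(j)\ge1$ force every label $u\le j$ to have positive degree. Thus $j=|T(F)|$, which is constant on the orbit.
- For fixed $j$, Lemma 2 leaves at most $24$ orbits of $H_j$.
- On an $H_j$-orbit, $|U_j|$ is constant. If it is at most $L$, the sets passing (L1) form at most $L$ orbits of $H_{j-1}$. Otherwise they form one.
- Within an $H_{j-1}$-orbit, all occurring sets have the same trace $S_{j-1}$ on $P_{j-1}$, by the claim. Their traces on $R_j$ occur in one stage and are equivalent under its group, so there are at most $\mu$ of them.

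The product of these bounds is $L\cdot3\cdot24\cdot L\cdot\mu=72L^2\mu$. □

### 3.3. Staged Orbital Branching: Description

One of the two steps is always available.

**Lemma 3.** *If $|W|\ge2$, an admissible partition or an admissible representation can be found in polynomial time.*

*Proof.* If $\Gamma$ is intransitive, its orbits form an admissible partition. Otherwise, find an invariant partition into $m\ge2$ parts on which $\Gamma$ acts primitively. If the induced group has order at most $Q$, this partition is admissible.

Suppose that the order exceeds $Q$. Then the last case of (F2) holds. Write $k=|V|$, and note that $r\le L$. If $k<K$, the order would be at most $(k!)^rr!\le K^{KL}L^L\le Q$. Hence $k\ge K$, and the action on the $r$ copies of $V$ can be constructed.

Let $\Lambda$ be the subgroup of $\Gamma$ preserving the first copy, and let $\varphi$ be its action there. The index of $\Lambda$ is at most $r$, and $\varphi$ is giant. The stabilizer of any $h$ in $\Lambda$ fixes the part containing $h$. It therefore fixes the first coordinate of that part, a nonempty proper subset of $V$. So $h$ is affected. □

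Algorithm 1 defines the whole tree. A solver generates only the nodes it needs.

---

**Algorithm 1** Staged Orbital Branching

**Input:** A permutation group $\Gamma$ on $W$.

**Output:** A branching tree on $W$.

**Step 1.** If $|W|\le1$, return the complete branching tree on $W$.

**Step 2.** Select an admissible partition or an admissible representation.

**Step 3.** Form the stages of the corresponding step, building each by Algorithm 1.

**Step 4.** Delete the nodes that fail (P), in a partition step, or one of (L1)–(L3), in a ladder step.

---

**Theorem 3.** *Fix $0<\varepsilon\le1$, and let $\Gamma$ be any permutation group on $I^n$. However the selections in Algorithm 1 are made, its tree has the following properties.*

*(i) Every orbit of $\Gamma$ on the subsets of $I^n$ contains exactly one terminal set.*

*(ii) Every such orbit contains at most $n^\varepsilon$ sets that occur. It contains exactly one if no subgroup of $\Gamma$ has the alternating group of degree $K$ as a quotient.*

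*(iii) The children of a node can be computed in time $2^{(\log n)^{O(1/\varepsilon)}}$ from polynomial-size data handed down by its parent. This excludes the time spent by the selection rule, which Lemma 3 allows to be polynomial.*

*Proof.* We show by induction on $|W|$ that the tree is $\max\{1,|W|^\varepsilon\}$-reduced. This is clear for $|W|\le1$. For a partition step it follows from Theorem 1.

In a ladder step, $1\le L|W|/k<|W|$ by Lemma 1. By (3) and induction, every stage is $(L|W|/k)^\varepsilon$-reduced. Theorem 2 and (1) then give the bound

$$72L^2\,(L/K)^\varepsilon\,|W|^\varepsilon\le|W|^\varepsilon.$$

This proves (i) and the first part of (ii).

Every group in the recursion is a quotient of a subgroup of $\Gamma$. Under the extra hypothesis in (ii), no admissible representation ever exists, and Theorem 1 applies throughout with $\mu=1$. Part (iii) is proved in Section 5.1. □

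**Corollary 1.** *Let $\Gamma$ be a group of symmetries of a 0-1 program. Branch-and-bound on the tree of Algorithm 1, with pruning by bound and infeasibility, solves the program. If the sets $F_1^b$ at the nodes it visits lie in $s$ orbits, then it visits at most $(n+1)n^\varepsilon s$ nodes.*

*Proof.* If the program is feasible, its optimal solutions form a union of orbits, so one of them is terminal. A node on its path can be pruned only when an optimal solution is already known. For the count, at most $n^\varepsilon s$ sets appear, and the nodes with a given set of ones form a path of at most $n+1$ nodes. □

The corollary also applies to a subproblem. One may run orbital branching down to any node and start Algorithm 1 there, using the local symmetry group of that node.

### 3.4. An Illustrative Example

The ladder step can be illustrated far below the threshold $K$. Let $\Gamma=\Lambda=\mathrm{Sym}(\{1,2,3,4\})$ act on the six pairs of labels, with each pair as its own support. Sets of variables are then graphs, and stage $j$ fixes the edges from $j$ to smaller labels. The tests require $j$ to have least degree in the graph on $\{1,\dots,j\}$.

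With a suitable order inside the stages, the survivors of stage 3 are $\emptyset$, $\{12\}$, $\{12,13\}$ and $\{12,13,23\}$. The set $\{13\}$ is deleted as soon as it appears, because label 2 has smaller degree than label 3. Stage 4 proceeds as in Table 1.

| Survivor of stage 3 | Edge sets added in stage 4 |
|---|---|
| $\emptyset$ | $\emptyset$ |
| $\{12\}$ | $\emptyset,\ \{34\}$ |
| $\{12,13\}$ | $\emptyset,\ \{14\},\ \{24\},\ \{24,34\}$ |
| $\{12,13,23\}$ | $\emptyset,\ \{14\},\ \{14,24\},\ \{14,24,34\}$ |

**Table 1.** The eleven terminal sets, one for each graph on four vertices.

## 4. Enhancements and Comparisons

### 4.1. Fixing Variables and Adding Inequalities

Some consequences of the tests can be passed to the LP relaxation early. In the next theorem, all sets are traces on the variables of the step in question.

**Theorem 4.** *(a) Let $b$ be a node in stage $j$ of a partition step, and let $F=F_1^b$. If $\pi(F\cup\{h\})$ beats $F$ at a stage $i<j$ for some $\pi\in\Gamma$, then no terminal set below $b$ contains $h$.*

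*(b) Every terminal set of a ladder step satisfies*

$$\sum_{h\in R_j}x_h\ \le\sum_{h\in P_j:\ u\in T(h)}x_h\qquad(1\le j\le k,\ u\in D_j).$$

*Proof.* (a) Let $S\supseteq F\cup\{h\}$ be terminal below $b$. By (P), $\pi(S)$ does not beat $S$, so (2) gives $\pi(S)\cap P_{i-1}=S_{i-1}$. But $\kappa_i(\pi(S))>\kappa_i(F)=\kappa_i(S)$, so $\pi(S)$ beats $S$ at stage $i$, a contradiction.

(b) Test (L2) gives $j\in U_j(S\cap P_j)$ for every terminal set $S$. □

When the parts are singletons, (a) includes the global form of orbital fixing [20]. If $\pi$ stabilizes $F$ and maps $h$ to an index $h'$ fixed to zero in an earlier stage, then $F\cup\{h'\}$ beats $F$ at that stage.

### 4.2. Comparison to Orbital Branching and Isomorphism Pruning

The global variant of orbital branching [20, Section 4.2] uses the orbits of $\mathrm{stab}(F_1^b,\Gamma)$ for both branching and fixing.

**Theorem 5.** *Let $n=3m$, and let $\Gamma$ be generated by $m$ disjoint 3-cycles. For every rule of selecting orbits, the tree of global orbital branching with orbital fixing, before pruning by bound or infeasibility, has $2^m$ equivalent terminal sets.*

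*Proof.* An orbit containing a free variable is either a completely free triple or a singleton, so orbital fixing has no effect. The $3^m$ sets with two elements in each triple form one orbit. Choose one of them, $S$, uniformly at random and follow it down the tree. It is lost exactly when a free triple is branched on and the selected index is not in $S$. For each triple this has probability $1/3$, conditional on the path so far. Hence $3^m(2/3)^m=2^m$ of the sets are terminal. □

| Method | Terminal sets per orbit | Occurring sets per orbit | Work per node | Choice of variable |
|---|---|---|---|---|
| Global orbital branching | can be $2^{n/3}$ | can be $2^{n/3}$ | quasipolynomial | free |
| Isomorphism pruning [19] | $1$ | $1$ | coNP-complete test | free |
| Algorithm 1 | $1$ | at most $n^\varepsilon$ | quasipolynomial | restricted |

**Table 2.** Worst-case behavior for general groups.

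A polynomial bound in Theorem 3(iii) would meet the barrier identified in [1]. Terminal sets could then be recognized in polynomial time by following their paths. Two graphs could be certified non-isomorphic by mapping them to distinct terminal sets, which would place graph isomorphism in coNP.

## 5. Implementation

### 5.1. Computing the Tests

*Proof of Theorem 3(iii).* The variable sets shrink strictly in the recursion, so steps are nested to depth at most $n$. Each step has at most $Ln$ stages. For each step in progress, a node stores its partition or representation, the sets $P_i$ and $S_i$ on the current path, and generators for the groups involved. These data have polynomial size. Generators are chosen when the step or stage begins and are inherited unchanged, so all of its descendants use the same canonical forms.

Polynomially many stages begin or end at one node. Beginning a stage requires at most two set stabilizers from (F1) and polynomial additional work. The supports are obtained from point stabilizers as in Lemma 1. The innermost stage supplies the branching variable. Each child is then subjected to the tests of all stages to which it belongs.

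Tests (L1) and (L2) require the degrees and at most $k$ canonical forms, one for each $\sigma_u(F)$. Test (L3) requires one canonical form for each of the at most $L$ cosets $\Lambda\pi$.

For (P), let $N$ be the subgroup of $\Gamma$ preserving every part. It has at most $Q$ cosets $N\sigma$, and we list representatives. For each $\sigma$ and each $i\le j$, use (F1) to seek $\nu\in N$ with

$$\nu(\sigma(F)\cap P_{i-1})=S_{i-1}.$$

Since $N$ preserves $P_{i-1}$, these are exactly the elements $\nu$ for which $\nu\sigma(F)$ has trace $S_{i-1}$. For any two of them, $\nu'\nu^{-1}\in\mathrm{stab}(S_{i-1},N)\le\Gamma_i$. Thus one evaluation of $\kappa_i$ decides whether any element of the coset produces a set beating $F$ at stage $i$.

In total, a node needs $Qn^{O(1)}$ calls to (F1) and polynomial-time operations. By (1), $\log Q=(\log n)^{O(1/\varepsilon)}$. □

### 5.2. Branching Rules

The solver selects the step and, within a partition step, the next part. Each selection affects only the subtree in which it is made, so it may depend on LP solutions or on the history of the search. To apply Theorem 3, complete the selections arbitrarily in subtrees that are never visited.

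If the current group has order at most $Q$, the partition into singletons is admissible. Any of its variables may then be chosen next, and (P) becomes the lexicographic test of isomorphism pruning [19]. In general, a stage must be completed before a variable outside it is branched on.

## 6. Conclusions

For every permutation group, a restricted form of variable branching retains exactly one solution per orbit and at most $n^\varepsilon$ equivalent sets of ones. It does so in quasipolynomial time per node, without a table of visited nodes. The constants in (1) were chosen to shorten the proofs and are far from practical.

Two questions remain open here. The first is whether $n^\varepsilon$ can be replaced by $1$ for all groups. This would require, among other things, resolving ties in the least degree before a stage is complete. The second is whether symmetry that first appears inside a stage can be used without losing these guarantees.
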